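# A STRETCHED-EXPONENTIAL ORACLE LOWER BOUND FOR REDUCING CONCAVE PROGRAMS TO SMALL SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the optimum of every relaxation of a concave program is determined by at most $d$ of its linear constraints, and that the program can be examined only by solving subproblems with at most $k\ge d$ of these constraints. We show that every randomized procedure needs, in the worst case, more than $2^{(d^2/k)^{1/3}/5}/(2k)$ subproblems to succeed with probability $1/2$. Hence the subproblem size $O(d^2)$ in Clarkson's polynomial reduction is optimal in this model up to a polylogarithmic factor. It also follows that LP-type problems of combinatorial dimension $d$ require $2^{\Omega(d^{1/3})}$ primitive operations of every randomized algorithm. The hard programs ask for a point of least norm in a hidden polytope, subject to sign constraints. They have more than $k$ variables and their subproblems are degenerate. Multipliers and bases are selected by a fixed deletion rule.

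**1. Introduction.** We study programs of the form

$$(\mathrm P)\qquad \text{Maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad a_ix+b_i\ge 0,\quad i\in M.$$

Here $X\subseteq E^n$ is convex, $f$ is strictly concave, and $M=\{1,\dots,m\}$. A *trial set* $S\subseteq M$ defines two subproblems:

$$(\mathrm P_S)\qquad \text{Maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad a_ix+b_i=0,\quad i\in S,$$

$$(\mathrm R_S)\qquad \text{Maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad a_ix+b_i\ge0,\quad i\in S.$$

Every relaxation $(\mathrm R_S)$ is assumed to have an optimal solution $x^S$, which is then unique. Write $x^*=x^M$, and let $B$ be the set of constraints binding at $x^*$. We say that (P) has *rank* at most $d$ if every $S$ has a subset $T$ with $|T|\le d$ and $x^T=x^S$. The rank is also called the combinatorial dimension.

Geoffrion [9] reduced (P) to successive generations of subproblems $(\mathrm P_S)$. One attraction of his reduction is that the subproblems stay small when few constraints bind. Its drawback is that their number grows exponentially, and he suggested that a randomized choice of trial sets might avoid this. We ask whether any procedure can keep the subproblems both small and few.

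Clarkson [3] gave a positive answer for trial sets of size $6d^2$: an expected $O(d\log m)$ relaxations suffice. His argument uses only the rank [8]. At the other extreme are exchange methods, whose trial sets have size $d+1$. Kalai [10], Matoušek, Sharir and Welzl [13], and Gärtner [7] obtained randomized methods of this kind whose cost is exponential in roughly $\sqrt d$.

Lower bounds of stretched-exponential form are known for particular randomized rules [6], [12]. Gärtner [7] proved an exponential bound for deterministic algorithms with a weaker oracle. The closest result known to us that covers all randomized algorithms is due to Baligács, Disser and Mosis [1]. They show that finding the sink of an acyclic unique sink orientation of the $d$-cube takes $d^{\Omega(\log d)}$ queries.

We prove a stretched-exponential bound for all randomized procedures that learn about $X$ only through small subproblems. For each fixed $0<\varepsilon\le1$, trial sets of size at most $d^{2-\varepsilon}$ force $2^{\Omega(d^{\varepsilon/3})}$ subproblems on certain degenerate programs of rank at most $d$. The procedure may use either kind of subproblem, sees the exact solutions, and may compute without limit between trials.

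Section 2 states the result and §3 proves it. A small example follows in §4, and §5 treats LP-type problems. The last section discusses the assumptions and gives an upper bound for intermediate sizes.

**2. Reduction procedures.** Logarithms are to base 2. A *$(k,G,Q)$-procedure* knows $f$ and the linear constraints, but not $X$. It works in at most $G$ generations. In each generation it names trial sets of size at most $k$, depending in any way on earlier replies and on chance, and it chooses $(\mathrm P_S)$ or $(\mathrm R_S)$ for each. It names at most $Q$ trial sets in all. A sequential procedure is the case $G=Q$.

The reply to a trial is the optimal solution together with a vector of Lagrange multipliers, or a report of infeasibility. The procedure *succeeds* if it finally names $B$. Any procedure that finds $x^*$ can do so.

When multipliers are not unique, the solver has to choose them. Ours goes through $S$ in order of index and discards each constraint whose removal leaves the solution unchanged. This leaves an inclusion-minimal set $T$ with $x^T=x^S$. The solver returns the multiplier $\|x^S\|^2$ on $T$ and $0$ on $S-T$. We call this the *deletion rule*. Lemma 2 shows that it gives valid multipliers for the programs constructed below.

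**THEOREM 1.** *Let $d\le k$ and $G\le Q$ be positive integers, and put*

$$D=\lceil\log(2G+2)\rceil,\qquad L=\lceil\log(Qk)\rceil .$$

*Suppose that*

$$(1)\qquad d^2/k\ \ge\ 108\,D^2L .$$

*Then there is a finite family of programs* (P), *differing only in $X$, with the following properties.*

(a) *The objective is $f(x)=-\frac12\|x\|^2$, the set $X$ is a polytope in $E^{m+1}$ with integer vertices, and the constraints are $x_i\ge0$ for $i=1,\dots,m$, where $m\le3k$.*

(b) *Each program has rank at most $d$, and $|B|\le d$.*

(c) *If multipliers are chosen by the deletion rule, then every $(k,G,Q)$-procedure succeeds with probability less than $1/2$ on some program of the family.*

**COROLLARY 1.** *Let $k\ge d$. Suppose that a procedure uses at most $Q\ge1$ trial sets, each of size at most $k$. Suppose also that it succeeds with probability at least $1/2$ on all programs satisfying* (a) *and* (b), *for every valid choice of multipliers. Then*

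$$Q>\frac1{2k}\,2^{(d^2/k)^{1/3}/5}.$$

*Proof.* For $k\le3$ the right side is less than 1. For $k\ge4$ take $G=Q$, so that $D\le L$. Condition (1) must fail, whence $d^2/k<(5L)^3$. Finally, $L<\log(2Qk)$. ∎

*Remark 1.* By Markov's inequality, the bound applies up to a constant factor to the expected number of trials of a procedure that is always correct.

*Remark 2.* Clarkson's reduction takes polynomially many trials with $k=6d^2$. By Corollary 1, any reduction with polynomially many trials needs $k=\Omega(d^2/\log^3d)$.

*Remark 3.* Theorem 1 bounds the number of generations as well as the number of trials. For $k=d+1$ there is a constant $\gamma>0$ such that, for large $d$, even $2^{\gamma d^{1/3}}$ generations of $2^{\gamma d^{1/3}}$ trials each are insufficient.

**3. Proof of the lower bound.** We divide the constraints into groups and subject each group to a long sequence of tests. A trial set can pass a test in a group by containing a large part of the group. It can also pass by containing a small hidden set, called a *key*. No trial set is large in every group, so a procedure has to learn keys, and it will learn them one test at a time. The keys are arranged like the digits of a binary counter, so that a few of them pass all the tests met so far. This keeps the rank small.

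Several ingredients are borrowed. Counters are customary in lower bounds for pivot rules [6]. Hidden sets with graded thresholds occur in Karp, Upfal and Wigderson [11] and in [1]. Disclosing one piece of the data per round follows Nemirovski [14]. The intervals below are those of Fenwick [5], and Lemma 1 is a standard random covering argument [4].

**LEMMA 1.** *Let $1\le s\le\beta\le\alpha\le g$. There is a random family of $s$-element subsets of a $g$-element set such that*

(i) *every subset with at least $\alpha$ elements always contains a member of the family;*

(ii) *each fixed subset with at most $\beta$ elements contains a member with probability at most $(g+1)(\beta/\alpha)^s$.*

*If $\alpha=g$, the family may consist of a single uniformly distributed set.*

*Parameters.* Put

$$\Delta=\Big\lfloor \frac d{4D}\Big\rfloor,\qquad \alpha_h=(D+h)\Delta\quad(0\le h\le D),\qquad g=\alpha_D=2\alpha_0,$$

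$$s=6DL,\qquad c=\lceil k/\alpha_0\rceil,\qquad m=cg,\qquad N=2^{D-1}.$$

Since $k\ge d$, condition (1) gives $d\ge108D^2L$. It follows that

$$(2)\qquad s\le \frac d8\le\alpha_0,\qquad g\le \frac d2,\qquad c\le\frac{9k}d,\qquad m\le3k,\qquad G<N\le2G .$$

Using (1) again,

$$(3)\qquad cDs\le 54D^2L\,k/d\le d/2 .$$

Divide $M$ into groups $M_1,\dots,M_c$ of size $g$, and write $S_j=S\cap M_j$.

*Tests.* For $1\le t\le N$, define the *level* $h(t)\in\{1,\dots,D\}$ by requiring $2^{h(t)-1}$ to be the largest power of 2 that divides $t$. Let

$$I_t=\{t-2^{h(t)-1}+1,\ \dots,\ t\}.$$

These intervals have the following property:

$$(4)\qquad\text{if } t\in I_\tau \text{ and } t\ne\tau,\ \text{ then }\ t<\tau,\quad h(t)<h(\tau),\quad I_t\subseteq I_\tau .$$

Indeed, $t$ lies strictly between two consecutive multiples of $2^{h(\tau)-1}$, so its level is lower. Both $t$ and the smaller of these multiples are then divisible by $2^{h(t)-1}$, which gives the inclusion.

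Independently for each $t$ and $j$, draw a family $\mathcal F_{t,j}$ of *keys* in $M_j$ from Lemma 1, with $\alpha=\alpha_{h(t)}$ and $\beta=\alpha_{h(t)-1}$. For $t=N$ we have $\alpha=g$, and we take $\mathcal F_{N,j}$ to consist of one uniformly distributed key $K_j$. Put $K=K_1\cup\dots\cup K_c$. In every case $\beta/\alpha\le1-1/(2D)$, so the probability in (ii) is at most

$$\delta=(g+1)e^{-3L}.$$

A set $A\subseteq M_j$ *passes test $t$* if it contains a member of $\mathcal F_{\tau,j}$ for some $\tau$ with $t\in I_\tau$. Otherwise it *fails*. A subset of a failing set also fails. The key $K_j$ passes every test, and only its supersets pass test $N$.

*The polytope.* Write points of $E^{m+1}$ as $x=(y,z)$ with $y\in E^m$. Let $\mathbf 1_A\in E^m$ be the indicator vector of $A$. Order lexicographically all triples $(t,j,\ell)$ with $1\le t\le N$, $1\le j\le c$ and $0\le\ell\le g$. Let $z(t,j,\ell)$ be $m$ plus the position of the triple in this order, and let $Z$ be the largest of these numbers. For $A\subseteq M_j$ put

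$$p(t,j,A)=\big(-\mathbf 1_{M_j-A},\ z(t,j,|A|)\big).$$

This formula does not involve the keys. Call $p(t,j,A)$ an *ordinary point* if $A$ fails test $t$. Let $X$ be the convex hull of the ordinary points and the single further point

$$p^*=(\mathbf 1_{M-K},\ 5mZ^2).$$

With $f(x)=-\frac12\|x\|^2$ and the constraints $y\ge0$, we have a random program satisfying (a).

If $S\not\supseteq K$, there is a lexicographically first pair $(t,j)$ for which $S_j$ fails test $t$. Call it the *first failure* of $S$, and put $p(S)=p(t,j,S_j)$. If $S\supseteq K$, put $p(S)=p^*$.

**LEMMA 2.** *For every $S$ we have $x^S=p(S)$. In particular, $x^*=p^*$ and $B=K$. Unless $S$ properly contains $K$, the same point solves $(\mathrm P_S)$; if $S$ properly contains $K$, then $(\mathrm P_S)$ is infeasible. Whenever $T\subseteq S$ and $p(T)=p(S)$, the vector $\|p(S)\|^2\mathbf 1_T$ is a multiplier vector for the feasible subproblems of $S$.*

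**LEMMA 3.** *For every choice of the keys, the rank is at most $d$ and $|B|\le d$.*

**LEMMA 4.** *Every deterministic $(k,G,Q)$-procedure succeeds on the random program with probability less than $1/2$.*

Lemma 3 is part (b) of the theorem. For part (c), fix the random choices of a procedure, apply Lemma 4, and average. The success probability averaged over the programs is less than $1/2$, so it is less than $1/2$ on one of them. It remains to prove the lemmas.

*Proof of Lemma 1.* Put $\pi=\binom\alpha s/\binom gs$ and draw $\lceil g/\pi\rceil$ independent uniform $s$-element sets. A given $\alpha$-element set contains none of them with probability at most $e^{-g}$. There are at most $2^g$ such sets, so some outcome satisfies (i).

Fix that outcome and apply a uniformly random permutation of the ground set. Property (i) is preserved. The expected number of members inside a fixed set of size at most $\beta$ is at most

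$$\frac{g+1}{\pi}\cdot\frac{\binom\beta s}{\binom gs}=(g+1)\frac{\binom\beta s}{\binom\alpha s}\le(g+1)\Big(\frac\beta\alpha\Big)^s .$$

If $\alpha=g$, a single uniform set satisfies (i), and it lies in a fixed set of size at most $\beta$ with probability at most $(\beta/g)^s$. ∎

*Proof of Lemma 2.* Let $T\subseteq S$ satisfy $p(T)=p(S)=p$; the choice $T=S$ is allowed. Put $u=\|p\|^2\mathbf 1_T$, and write $p=(y_p,z_p)$. The vector $y_p$ is nonnegative on $S$.

First suppose that $S\not\supseteq K$. Then $y_p$ vanishes on $S$, so $p$ is feasible for both subproblems. It suffices to show that $p$ maximizes the concave function $f(x)+u\cdot y$ over $X$. Its derivative at $p$ toward a point $q=(y_q,z_q)$ is

$$\Gamma(q)=\|p\|^2-p\cdot q+u\cdot y_q .$$

We check that $\Gamma(q)\le0$ for each of the points $q\ne p$ that generate $X$.

*Case 1: $q=p(t',j',A)$ is ordinary and $y_q$ vanishes on $T$.* Then $T_{j'}\subseteq A$, so $T_{j'}$ fails test $t'$. Hence $(t',j')$ does not precede the first failure of $T$. If it equals the first failure, then $A$ properly contains $T_{j'}$, because $q\ne p$. Either way $z_q\ge z_p+1$. Since $y_p\cdot y_q\ge0$,

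$$\Gamma(q)\le m+z_p^2-z_pz_q\le m-z_p\le0 .$$

*Case 2: $q$ is ordinary and $y_q$ has an entry $-1$ in $T$.* Then $u\cdot y_q\le-\|p\|^2$ and $p\cdot q\ge0$, so $\Gamma(q)\le0$.

*Case 3: $q=p^*$.* Here $\|p\|^2\le2Z^2$, $u\cdot y_q\le m\|p\|^2$ and $p\cdot q\ge5mZ^2-m$. Thus

$$\Gamma(q)\le2(m+1)Z^2+m-5mZ^2\le0 .$$

Now suppose that $S\supseteq K$. A failing subset of $M_j$ cannot contain $K_j$, so every ordinary point has an entry $-1$ in $K$. No generating point has a positive entry in $K$. Therefore $p^*$ is the only point of $X$ that satisfies the constraints in $K$. This proves the assertions about solutions and feasibility.

For such $S$, the multiplier assertion holds for the minimal set $T=K$, which is the set returned by the deletion rule. It is to be read with this restriction, since the constraints outside $K$ are slack at $p^*$. For $T=K$ we have $u\cdot y_p=0$. Every ordinary $q$ satisfies $u\cdot y_q\le-\|p^*\|^2$ and $p^*\cdot q\ge0$, so again $\Gamma(q)\le0$. ∎

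*Proof of Lemma 3.* We first claim that a set $A\subseteq M_j$ which passes tests $1,\dots,t$ has a subset of size at most $Ds$ which also passes them.

Start with $t_1=t$ and repeatedly erase the lowest nonzero binary digit. This gives at most $D$ positive numbers $t_1>t_2>\cdots$, and their intervals $I_{t_\nu}$ partition $\{1,\dots,t\}$. Since $A$ passes test $t_\nu$, it contains a key from some $\mathcal F_{\tau,j}$ with $t_\nu\in I_\tau$. By (4), that key passes every test in $I_{t_\nu}$. The union of these keys proves the claim.

Let $S$ have first failure $(t,j)$. Keep all of $S_j$. In each group before $j$, keep at most $Ds$ elements of $S$ that pass tests $1,\dots,t$. In each group after $j$, do the same for tests $1,\dots,t-1$. The resulting set $T$ has the same first failure as $S$, and $T_j=S_j$. So $x^T=x^S$ by Lemma 2. By (2) and (3),

$$|T|\le g+cDs\le d .$$

If $S\supseteq K$, take $T=K=B$, whose size is $cs\le d$. ∎

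*Proof of Lemma 4.* We compare the real run with a simulated run in which generation $r$ uses only the families $\mathcal F_{\tau,j}$ with $\tau\le r$. The generations are numbered $r=1,\dots,G$.

Say that $A\subseteq M_j$ *$r$-passes* test $t$ if it contains a member of $\mathcal F_{\tau,j}$ for some $\tau\le r$ with $t\in I_\tau$. For $T\subseteq M$, let $(t,j)$ be the first pair with $t\le r$ such that $T_j$ does not $r$-pass test $t$. Put $p_r(T)=p(t,j,T_j)$, or $p_r(T)=0$ if there is no such pair.

In generation $r$ of the simulated run, compute the solutions and carry out the deletion rule with $p_r$ in place of $p$. If these replies would lead the procedure to exceed one of its limits, stop it. Call a set *examined* in generation $r$ if $p_r$ is evaluated on it. Each trial set is examined, as are at most $k$ of its subsets. By induction on $r$:

- the trial sets of generation $r$ depend only on the families with $\tau<r$;
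- the examined sets and the replies of generation $r$ depend only on the families with $\tau\le r$.

Call $T$ *lucky for $\tau$* if, for some $j$, the set $T_j$ contains a member of $\mathcal F_{\tau,j}$ although $|T_j|\le\alpha_{h(\tau)-1}$. A set chosen independently of $\mathcal F_{\tau,1},\dots,\mathcal F_{\tau,c}$ is lucky for $\tau$ with probability at most $c\delta$.

Call the simulated run *exceptional* if, in some generation $r$, a trial set is lucky for $r$ or an examined set is lucky for some $\tau>r$. The independence just noted applies to each of these events. By (2), the probability of an exceptional run is at most

$$Q(k+1)\,N\,c\,\delta\ \le\ 24\,(Qk)^2e^{-3L}\ \le\ 24\cdot5^{-L}\ <\ \tfrac14 ,$$

where the last step uses $k\ge108$.

Suppose that the run is not exceptional, and let $S$ be a trial set of generation $r$. Some group $j_0$ has $|S_{j_0}|\le k/c\le\alpha_0$. The set $S$ is not lucky for any $\tau\ge r$, so $S_{j_0}$ contains no key with such an index. By (4), it fails test $r$. Consequently every subset of $S$ has a first failure, and that failure occurs at a test $t\le r$.

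Next let $T\subseteq S$ be examined, and let $t\le r$. We claim that $T_j$ passes test $t$ only if it $r$-passes it. Suppose that it passes by means of a key with index $\tau>r$. Since $T$ is not lucky for $\tau$, property (4) gives

$$|T_j|>\alpha_{h(\tau)-1}\ge\alpha_{h(t)} .$$

By Lemma 1(i), $T_j$ also contains a member of $\mathcal F_{t,j}$. This proves the claim.

Hence $p_r(T)=p(T)$ for every examined set $T$. By Lemma 2 and induction on the evaluations, the real run coincides with the simulated run.

Finally, $G<N$, so the output of the simulated run is independent of $K$. It equals $K$ with probability at most $1/\binom gs<1/4$. The real run therefore succeeds with probability less than $\frac14+\frac14$. ∎

**4. An example.** The following instance is too small to satisfy (1), but it shows how the keys work. Take $N=2$, so that $I_1=\{1\}$ and $I_2=\{1,2\}$. Let the groups be $\{1,2,3,4\}$ and $\{5,6,7,8\}$, with

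$$\mathcal F_{1,1}=\{\{1,2\},\{3,4\}\},\quad \mathcal F_{1,2}=\{\{5,6\},\{7,8\}\},\quad K_1=\{1,3\},\quad K_2=\{5,7\}.$$

Any three elements of a group pass test 1. One possible sequence of relaxations is shown below.

| Trial set | First failure $(t,j)$ | Violated constraints | Support of multipliers |
|---|---|---|---|
| $\varnothing$ | $(1,1)$ | 1, 2, 3, 4 | none |
| 1, 2, 4 | $(1,2)$ | 5, 6, 7, 8 | 1, 2 |
| 1, 2, 5, 6 | $(2,1)$ | 3, 4 | 1, 2, 5, 6 |
| 1, 2, 3, 5, 6 | $(2,2)$ | 7, 8 | 1, 3, 5, 6 |
| 1, 3, 5, 6, 7 | none | none | 1, 3, 5, 7 |

Only one group has violated constraints at a time, and the other group needs to retain only keys. In the fourth row $K_1$ takes over the work of $\{1,2\}$, so constraint 2 is dropped. This is a carry in the binary counter.

**5. Application to LP-type problems.** An *LP-type problem* [15], [13] is an ordered-set-valued function $w$ on the subsets of a finite set $M$. It satisfies two conditions whenever $T\subseteq S$. First, $w(T)\le w(S)$. Second, if $w(T)=w(S)$ and $w(S\cup i)>w(S)$, then $w(T\cup i)>w(T)$.

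A *basis* of $S$ is a minimal subset with the same value. The *combinatorial dimension* is the largest size of a basis. An algorithm must find a basis of $M$ using two primitive operations, each applied to a basis $T$ and an element $i$. A *violation test* decides whether $w(T\cup i)>w(T)$. A *basis computation* returns some basis of $T\cup i$.

**COROLLARY 2.** *Consider LP-type problems of combinatorial dimension at most $d$ with at most $3d+3$ constraints, where a set may have several bases. Every randomized algorithm that solves all of them with probability at least $1/2$ needs $2^{\Omega(d^{1/3})}$ primitive operations in the worst case. This holds even if the values of $w$ are disclosed and bases are computed by deletion in order of index.*

*Proof.* Use the programs of §3 with $k=d+1$, and put $w(S)=-f(x^S)$. This function is monotone. If $T\subseteq S$ have the same value, then $x^T=x^S$ by uniqueness. Also $w(S\cup i)>w(S)$ exactly when $x^S$ violates constraint $i$. So $w$ is an LP-type problem.

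Its combinatorial dimension is at most $d$ by Lemma 3. By Lemma 2, the only basis of $M$ is $B$. A violation test can be read from $x^T$. A basis computation can be read from the support of the multipliers for $(\mathrm R_{T\cup i})$. Each primitive operation thus costs one trial of size at most $d+1$, and the calculation in Corollary 1 applies. ∎

Gärtner's algorithm [7] solves LP-type problems with $m$ constraints in an expected $2^{O(\sqrt m)}$ primitive operations. The randomized complexity of the class in Corollary 2 therefore lies between $2^{\Omega(d^{1/3})}$ and $2^{O(d^{1/2})}$. In particular, the LP-type axioms and primitives alone cannot yield a polynomial or quasi-polynomial algorithm.

**6. Discussion.**

**6.1. The assumptions.** Theorem 1 is a bound on information. The polytope is hidden, so nothing is asserted about linear or quadratic programs whose data are given explicitly. The limit on the trial sets is essential, since $(\mathrm R_M)$ is the original problem. The parameter $d$ is the rank and not the number of variables, which exceeds $k$ in our programs.

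The proof also uses degeneracy. Few constraints bind at $x^*$, but at the solution of a relaxation that misses part of $B$, every group but one is entirely tight. This is what allows many different keys to support the same point. The upper bounds quoted from [3], [7] and [8] permit such degeneracy. Our argument does not cover programs in which every relaxation has a unique basis, and it does not improve the bound of [1] for unique sink orientations.

Nor does it cover a solver that must return a support of minimum cardinality. Such a solver could disclose later keys contained in a large part of a group.

**6.2. An upper bound.** The ratio $d^2/k$ also controls the number of trials from above. The proof uses the counting argument known as Occam's razor [2].

**THEOREM 2.** *Let $k\ge d\ge1$. With unrestricted computation between trials, every program of rank at most $d$ can be solved by an expected number of at most*

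$$2+4d\,\ln(m+1)\,(m+1)^{2d^2/k}$$

*relaxations $(\mathrm R_S)$ with $|S|\le k$.*

*Proof.* Let $V(S)$ be the set of constraints violated by $x^S$. There are at most $H=(m+1)^d$ sets of size at most $d$. By the rank assumption, there are at most $H$ distinct sets $V(S)$.

Call a set of size at most $d$ a *candidate* if it meets every nonempty $V(S)$ obtained so far. A set $T$ of size at most $d$ with $x^T=x^*$ always remains a candidate. For if $T$ misses $V(S)$, then $x^S$ is feasible for $(\mathrm R_T)$ and $f(x^S)\ge f(x^*)$. Hence $x^S=x^*$ and $V(S)$ is empty.

Put $\ell=\lfloor k/d\rfloor$ and $\mu=(2H)^{-1/\ell}$. In each trial, let $S$ be the union of $\ell$ independent uniform candidates. Stop if $V(S)$ is empty.

Consider a possible violated set that is missed by less than a fraction $\mu$ of the candidates. All $\ell$ samples miss it with probability at most $\mu^\ell=1/(2H)$. But all the samples do miss $V(S)$. By the union bound, with probability at least $1/2$ the trial either stops the procedure or removes at least a fraction $\mu$ of the candidates.

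Such a removal can happen at most $\mu^{-1}\ln H$ times. The expected number of trials is therefore at most $2+2\mu^{-1}\ln H$. Since $\ell\ge k/(2d)$, we have $\mu^{-1}\le2(m+1)^{2d^2/k}$. ∎

Take $d\le k\le d^2$, and consider the programs of rank at most $d$ with at most $3d^2$ constraints. By Corollary 1 and Theorem 2, quasi-polynomially many relaxations of size at most $k$ suffice for this class if and only if $d^2/k$ is bounded by a power of $\log d$.

**6.3. Open questions.** Up to logarithmic terms and factors, the logarithm of the required number of trials lies between $(d^2/k)^{1/3}$ and $d^2/k$. We have not determined the correct power. Our proof also leaves open whether a stretched-exponential bound holds for all randomized procedures when every relaxation has a unique basis.
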